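# A Steiner Formula for Order Monotone Mappings with Applications to Regularization of Partitionable Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the Tikhonov-Browder regularization of an order monotone mapping acts on volumes. For each bounded Borel part of the graph of a multi-valued $P_0(M)$-mapping in $R^n$, the volume of its regularized image is shown to be an explicit polynomial in the regularization parameters. No continuity is needed. Among continuous single-valued mappings on products of open convex sets, polynomial dependence on a block diagonal matrix parameter characterizes the $P_0(M)$ property. For partitionable variational inequalities with upper semicontinuous, convex- and compact-valued $P_0(M)$-mappings, it follows that almost every right-hand side gives either no solution or exactly one, to which the whole regularization trajectory converges without any coercivity condition. This convergence may be arbitrarily slow. However, if the right-hand side is random with a Lipschitz log-density, and the solution exists almost surely and has a finite mean, then the distribution of the regularized solution converges in total variation at a linear rate, with a sharp bound.

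**Key words:** Multi-valued variational inequalities, order monotonicity, regularization, Steiner formula, generic uniqueness, random data.

## 1 Introduction

Let $X\subseteq R^n$ be a closed convex set and let $G$ assign a nonempty set $G(x)\subseteq R^n$ to each $x\in X$. Given a vector $q\in R^n$, called the *load*, we consider the multi-valued variational inequality (MVI): Find $x\in X$ such that

$$\exists h\in G(x),\quad \langle h-q,\,y-x\rangle\ge 0\quad\forall y\in X. \tag{1}$$

Its Tikhonov-Browder regularization with parameter $\varepsilon>0$ is to find $x\in X$ such that

$$\exists h\in G(x),\quad \langle h+\varepsilon x-q,\,y-x\rangle\ge 0\quad\forall y\in X. \tag{2}$$

In many equilibrium models $X$ is a Cartesian product and $G$ is only order monotone: for each pair of points the monotonicity inequality holds in one block, which depends on the pair; see [1]. Allevi, Gnudi and Konnov [2, 3] studied the multi-valued mappings of this kind, called $P_0(M)$-mappings. They proved that (2) has a unique solution and that, under a weak coercivity condition, these solutions have limit points solving (1). Some condition is needed, since the trajectory of a solvable problem may be unbounded [4]. Other convergence results assume a bounded solution set [4, 5] or further forms of coercivity [6, 7].

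The monotone theory has a stronger tool. By Minty's theorem [8], the resolvent $(I+G)^{-1}$ does not increase distances, so the graph lies in a Lipschitz manifold. For almost every load admitting a solution, the solution is then unique and the regularization error is $O(\varepsilon)$; see [9, 10]. This tool is lost for order monotone mappings. For instance, $G(x)=(x_1,\,x_2-f(x_1))$ is order monotone for every function $f$, and its resolvent is as irregular as $f$.

In this paper we ask whether regularization still controls volumes when it no longer controls distances. We show that it does so exactly. For every Borel part $S$ of the graph of a $P_0(M)$-mapping and all $d_1,\dots,d_n\ge0$,

$$\lambda\big\{(g_i+d_ix_i)_{i=1}^n \;\big|\; (x,g)\in S\big\}=\sum_{J\subseteq\{1,\dots,n\}}\Big(\prod_{i\in J}d_i\Big)\,\lambda(p_J(S)). \tag{3}$$

Here $\lambda$ is the Lebesgue measure, and the $i$-th coordinate of $p_J(x,g)$ is $x_i$ if $i\in J$ and $g_i$ otherwise. In particular, the resolvent does not increase volumes. We also prove a converse for continuous single-valued mappings. We then use (3) to remove the coercivity condition of [2, Theorem 3] for almost every load, and to estimate the regularization error when the load is random.

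Several special cases of (3) are known. For smooth mappings it is the integrated expansion of a determinant in principal minors. Polynomial volume growth for normal cones is the local Steiner formula [11], and for subdifferentials it defines the Hessian measures [12]. For monotone mappings it follows from the Lipschitz structure of the graph [13]. These cases concern rectifiable graphs, whereas ours need not be rectifiable. Likewise, generic uniqueness for smooth $P_0$ complementarity problems can be obtained from Sard's theorem (cf. [14]) together with [15]. We know of no earlier result of either kind for general continuous or multi-valued order monotone mappings.

## 2 Preliminary Results

Let $M=\{1,\dots,m\}$ and $R^n=R^{n_1}\times\dots\times R^{n_m}$. We write $x_{(s)}$, $s\in M$, for the blocks of a vector $x$, and $x_i$, $i\in N=\{1,\dots,n\}$, for its coordinates. Inequalities between vectors are coordinatewise. The symbol $\lambda$ denotes the Lebesgue measure in any dimension. For $d\in R^n$ and $J\subseteq N$ we set

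$$\pi_d(x,g)=(g_i+d_ix_i)_{i\in N},\qquad d^J=\prod_{i\in J}d_i .$$

For a scalar $\varepsilon$ we set $\pi_\varepsilon(x,g)=g+\varepsilon x$. The difference of two points of $R^n\times R^n$ is denoted by $(\Delta x,\Delta g)$.

**Definition 1.** A set $S\subseteq R^n\times R^n$ is called

(a) a *$P_0(M)$-set* if, for any two of its points with $\Delta x\ne0$, there is $s\in M$ such that $\Delta x_{(s)}\neq0$ and $\langle \Delta x_{(s)},\Delta g_{(s)}\rangle\ge0$;

(b) *univalent* if it does not contain two distinct points such that

$$\text{for each } i\in N,\quad \Delta x_i\Delta g_i<0\quad\text{or}\quad \Delta x_i=\Delta g_i=0. \tag{4}$$

The $P_0(M)$-mappings of [2, 3] are those whose graphs are $P_0(M)$-sets. For $m=1$ they are the monotone mappings, and for $m=n$ the $P_0$-mappings.

Condition (4) means that the two points have the same image under $\pi_d$ for some $d>0$. Thus $S$ is univalent if and only if every $\pi_d$ with $d>0$ is injective on $S$. For distinct points, (4) also implies that $\Delta x\ne0$ and that $\langle \Delta x_{(s)},\Delta g_{(s)}\rangle<0$ whenever $\Delta x_{(s)}\ne0$. Hence *every $P_0(M)$-set is univalent*.

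The following assumptions are needed only in Sections 5 and 6.

**(A1)** *$X=X_1\times\dots\times X_m$, where each $X_s\subseteq R^{n_s}$ is nonempty, closed and convex.*

**(A2)** *$G$ is an upper semicontinuous $P_0(M)$-mapping on $X$ with nonempty, convex and compact values.*

**Proposition 1** ([3]; see [2, Proposition 3]). *Under (A1) and (A2), problem (2) has exactly one solution $x^\varepsilon(q)$ for each $\varepsilon>0$ and $q\in R^n$.*

We need two known facts about monotone sets and include their short proofs.

**Lemma 1.** *Let $C\subset R\times R$ be a compact monotone set, with projections $C_u$ and $C_v$ onto the first and second axes. Then*

$$\lambda\{v+tu\mid (u,v)\in C\}=\lambda(C_v)+t\lambda(C_u)\qquad\forall t\ge0 .$$

*Proof.* We may suppose that $C\neq\emptyset$. It is totally ordered coordinatewise and has a least point $a$ and a greatest point $b$. Let $(a^k,b^k)$ run over its pairs of consecutive points, of which there are at most countably many. Let $\ell$ be a linear function with nonnegative coefficients. The complement of $\ell(C)$ in $[\ell(a),\ell(b)]$ is the disjoint union of the intervals $(\ell(a^k),\ell(b^k))$, some of which may be empty. Hence

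$$\lambda(\ell(C))=\ell(b-a)-\sum_k\ell(b^k-a^k),$$

and the right-hand side is linear in $\ell$. □

**Lemma 2** (cf. [13]). *If $C\subset R^k\times R^k$ is a compact monotone set, then $\lambda\{v+Eu\mid (u,v)\in C\}$ is a polynomial of degree at most $k$ on the cone of symmetric positive definite matrices $E$.*

*Proof.* By [8], a maximal monotone extension of $C$ has the form $\{(T(w),w-T(w))\mid w\in R^k\}$ with $T$ Lipschitz. The set $C$ corresponds to a compact set $W$ of parameters. Monotonicity makes $w\mapsto w-T(w)+ET(w)$ injective. By the area formula, the required measure equals

$$\int_W|\det(I-T'(w)+ET'(w))|\,dw .$$

Monotonicity also gives $\langle T'\xi,\xi-T'\xi\rangle\ge0$ wherever $T'$ exists. If $\xi-T'\xi+ET'\xi=0$, it follows that $T'\xi=0$ and then $\xi=0$. So the determinant does not vanish on the cone. It equals $1$ at $E=I$, hence the absolute value can be dropped. □

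Finally, a polynomial of degree at most $k$ on an open set is recovered from its values at finitely many fixed nodes by a linear interpolation formula. Consequently, integration of such polynomials with respect to a parameter gives a polynomial, provided that their values are integrable. Also, a function on a product of open sets which is a polynomial of degree at most $k$ in each factor separately is a polynomial.

## 3 The Steiner Formula

Linear images of Borel sets are analytic and therefore Lebesgue measurable. We use the convention $0\cdot\infty=0$.

**Theorem 1.** *Let $S\subseteq R^n\times R^n$ be a univalent Borel set, in particular a Borel $P_0(M)$-set. Then*

$$\lambda(\pi_d(S))=\sum_{J\subseteq N}d^J\lambda(p_J(S))\qquad\forall d\ge0 .$$

As in Knothe's treatment of triangular mappings [16], we handle one coordinate at a time. No triangular structure is available here, so we slice the graph by the values of the other regularized coordinates.

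*Proof.* In Steps 1–3 the set $S$ is compact. Put $V_S(d)=\lambda(\pi_d(S))$.

*Step 1: $V_S$ is a polynomial for $d>0$.* Fix $d_2,\dots,d_n>0$. For $r=(r_2,\dots,r_n)$ let

$$C^r=\{(x_1,g_1)\mid (x,g)\in S,\ \ g_j+d_jx_j=r_j\ \text{ for } j\ge2\}.$$

Two points of $S$ corresponding to the same $r$ satisfy the alternative in (4) for all $j\ge2$. By univalence, $\Delta x_1\Delta g_1\ge0$, so $C^r$ is monotone. Fubini's theorem and Lemma 1 give

$$V_S(d)=\int\lambda(C^r_v)\,dr+d_1\int\lambda(C^r_u)\,dr. \tag{5}$$

The same argument applies to each coordinate. Thus $V_S$ is affine in each variable, and

$$V_S(d)=\sum_{J\subseteq N}c_J(S)\,d^J\qquad\forall d>0 .$$

*Step 2: $c_\emptyset(S)=\lambda(Q)$, where $Q=\pi_0(S)$.* The set $\pi_d(S)$ lies within distance $O(\|d\|)$ of the compact set $Q$. Hence $c_\emptyset(S)\le\lambda(Q)$.

For the opposite inequality we need (5) with some $d_j=0$, where the slices may fail to be monotone. We therefore pass to a subset of $S$. Choose a Borel mapping $b:Q\to R^n$ with $(b(q),q)\in S$, for example the lexicographically least one. Fix $\eta>0$. By Lusin's theorem, $b$ is continuous on a compact set $Q_0\subseteq Q$ with $\lambda(Q\setminus Q_0)<\eta$.

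Consider the points of a compact set which are isolated in it from one side along a given coordinate direction. They form a Borel set meeting each line of that direction in a countable set, hence a null set. So there are compact sets $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_n$ such that $\lambda(Q\setminus Q_n)<\eta$ and each point of $Q_{k+1}$ is a limit of points of $Q_k$ from both sides along every coordinate direction.

We claim that there are no distinct $q,q'\in Q_n$ such that

$$\text{for each } i\in N,\quad q_i=q_i'\quad\text{or}\quad (q_i-q_i')(b_i(q)-b_i(q'))<0. \tag{6}$$

Suppose that such points exist. If some $j$ satisfies $q_j=q'_j$ and $b_j(q)\neq b_j(q')$, move $q$ along the $j$-th axis to a nearby point of $Q_{n-1}$, on the side which makes the $j$-th product negative. By continuity of $b$ on $Q_0$, the products which were negative remain so. Thus (6) is preserved, with one more negative product. Repeat this operation, passing to $Q_{n-2}$ and so on. After at most $n-1$ moves no such $j$ remains. The points $(b(q),q)$ and $(b(q'),q')$ then satisfy (4), a contradiction.

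Let $S'=\{(b(q),q)\mid q\in Q_n\}$ and take any $d\ge0$. The equality $\Delta g_j=-d_j\Delta x_j$ implies that $\Delta g_j=0$ or $\Delta x_j\Delta g_j<0$. By the claim, all the slices of $S'$ are monotone. So (5) and its analogues for the other coordinates hold for $S'$ on the closed orthant, and $V_{S'}$ is nondecreasing there in each variable. Consequently,

$$V_S(d)\ge V_{S'}(d)\ge V_{S'}(0)>\lambda(Q)-\eta .$$

Letting $d\to0$ and $\eta\to0$ completes Step 2.

*Step 3: the other coefficients and boundary values.* Let $S^J$ be obtained from $S$ by interchanging $x_i$ and $g_i$ for $i\in J$. Since (4) is symmetric, $S^J$ is univalent. For $d>0$ we have $x_i+d_ig_i=d_i(g_i+d_i^{-1}x_i)$, whence

$$V_{S^J}(d)=\sum_{J'\subseteq N}c_{J'}(S)\,d^{J\triangle J'},$$

where $\triangle$ is the symmetric difference. Applying Step 2 to $S^J$ gives $c_J(S)=\lambda(p_J(S))$. This proves the formula for $d>0$.

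For $d\ge0$, the set $\{(x,\pi_d(x,g))\mid(x,g)\in S\}$ is univalent, because $\pi_{d+d'}$ is injective on $S$ for every $d'>0$. Step 2 applied to this set shows that $V_S(d+d')\to V_S(d)$ as $d'\to0$, $d'>0$. So the formula holds for all $d\ge0$.

*Step 4: Borel sets.* For a Borel set $S$ and a linear mapping $p$, Choquet's capacitability theorem [17, Section 30] gives

$$\lambda(p(S))=\sup\{\lambda(p(S'))\mid S'\subseteq S \text{ compact}\}.$$

One increasing sequence of compact subsets realizes these suprema for $\pi_d$ and for all $p_J$. It remains to pass to the limit along this sequence. □

**Corollary 1.** *Let $G$ be a $P_0(M)$-mapping with a Borel graph. Then:*

*(i) $\lambda((I+G)^{-1}(A))\le\lambda(A)$ for every Borel set $A\subseteq R^n$;*

*(ii) for almost every $q$, the inclusion $q\in G(x)$ has at most one solution.*

*Proof.* For (i), apply Theorem 1 with $d=(1,\dots,1)$ to the part of the graph where $x+g\in A$, and keep only the term $J=N$.

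For (ii), take disjoint bounded Borel parts $S_1,S_2$ of the graph. For $\varepsilon>0$, injectivity gives

$$\lambda(\pi_\varepsilon(S_1\cup S_2))=\lambda(\pi_\varepsilon(S_1))+\lambda(\pi_\varepsilon(S_2)).$$

By Theorem 1 this equality persists at $\varepsilon=0$, so $\pi_0(S_1)\cap\pi_0(S_2)$ is null. Now let $S_1,S_2$ be the intersections of the graph with the countably many pairs of disjoint balls having rational centers and radii. □

## 4 Characterization of Order Monotonicity

Let $\mathcal E(M)$ be the cone of block diagonal matrices $E=\mathrm{diag}(E_1,\dots,E_m)$, where $E_s$ is symmetric and positive definite of order $n_s$.

**Proposition 2.** *If $S$ is a compact $P_0(M)$-set, then $\lambda\{g+Ex\mid(x,g)\in S\}$ is a polynomial on $\mathcal E(M)$.*

*Proof.* Fix $E_2,\dots,E_m$ and slice $S$ by the values of $g_{(s)}+E_sx_{(s)}$, $s\ge2$. For two points in one slice, no index $s\geq 2$ can satisfy Definition 1(a). So the pairs $(x_{(1)},g_{(1)})$ from a slice form a monotone set. By Lemma 2 and Fubini's theorem, the volume is a polynomial in $E_1$ of degree at most $n_1$. The same holds for each block, and the assertion follows by interpolation. □

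We now prove the converse without differentiability. We use the standard properties of the Brouwer degree [18].

**Theorem 2.** *Let $\Omega=\Omega_1\times\dots\times\Omega_m$, where the sets $\Omega_s\subseteq R^{n_s}$ are open and convex, and let $G:\Omega\to R^n$ be continuous and single-valued. Then $G$ is a $P_0(M)$-mapping if and only if, for each compact set $B\subset\Omega$, the function $E\mapsto\lambda((G+E)(B))$ is a polynomial on $\mathcal E(M)$.*

*Proof.* Necessity follows from Proposition 2. Suppose that all the volumes are polynomials, but the $P_0(M)$ property fails for a pair $x'\ne x''$. Choose orthonormal coordinates in each block so that every nonzero difference $x''_{(s)}-x'_{(s)}$ is a positive multiple of a basis vector. This change preserves $\mathcal E(M)$ and $\lambda$. For some nonempty $J\subseteq N$ we then have

$$x_i'<x_i'',\quad G_i(x')>G_i(x'')\quad (i\in J),\qquad x'_i=x''_i\quad(i\notin J).$$

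The box $\prod_i[x_i',x_i'']$ lies in $\Omega$, hence in the interior of a compact box $D_0\subset\Omega$. For $d>0$ put $F_d=G+\mathrm{diag}(d)$ and $V_B(d)=\lambda(F_d(B))$.

*Step 1: injectivity almost everywhere.* Let $B\subseteq D_0$ be compact. The polynomial $V_B$ is nonnegative and bounded by a multiple of $\prod_i(1+d_i)$, so it is affine in each variable. For disjoint compact sets $B_1,B_2\subseteq D_0$, the function

$$\lambda(F_d(B_1)\cap F_d(B_2))=V_{B_1}(d)+V_{B_2}(d)-V_{B_1\cup B_2}(d)$$

is a polynomial. It vanishes when all $d_i$ are large, since $G$ is bounded on $D_0$. Hence it vanishes identically. As in Corollary 1, we conclude that

$$\text{for each } d>0,\ \text{ almost every } q \text{ has at most one } F_d\text{-preimage in } D_0. \tag{7}$$

Next fix $i$ and consider the disjoint sections $B=D_0\cap\{x_i=a\}$. Their images overlap in null sets and lie in a bounded set, so $V_B(1,\dots,1)=0$ for all but countably many $a$. A nonnegative affine function on $(0,\infty)$ which has a zero vanishes identically. Applying this to each variable, we get $V_B\equiv0$ for these $a$. We call the corresponding hyperplanes *negligible*.

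*Step 2: a negative degree.* Let $B'$ and $B''$ be the closed cubes of half-side $\delta$ centered at $x'$ and $x''$, and let $D=\prod_i[x'_i-\delta,x''_i+\delta]$. Choose a small $\delta>0$ such that $D\subset\mathrm{int}\,D_0$, all the hyperplanes $x_i=x_i'\pm\delta$ and $x_i=x_i''\pm\delta$ are negligible, and

$$x'_i+\delta<x''_i-\delta,\qquad \min_{B'}G_i>\max_{B''}G_i\qquad(i\in J).$$

Take $c>\max_D\|G\|$ and, for $i\in J$, numbers $\alpha_i,\beta_i$ with

$$-\min_{B'}G_i<\alpha_i<\beta_i<-\max_{B''}G_i .$$

For $i\in J$, let $\varphi_i$ interpolate linearly the values $-c,\alpha_i,\beta_i,c$ at the points $x'_i-\delta$, $x'_i+\delta$, $x''_i-\delta$, $x''_i+\delta$. For $i\notin J$, let $\varphi_i$ be affine with $\varphi_i(x'_i\pm\delta)=\pm c$. All the slopes are positive. Define $H_i(x)=G_i(x)+\varphi_i(x_i)$.

On each of the boxes $B'$, $B''$ and $D$, the function $H_i$ is negative on the lower $i$-th face and positive on the upper one. So $H$ has degree $1$ on the interior of each of them at every $q$ near $0$.

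The chosen hyperplanes divide $D$ into cells, two of which are $B'$ and $B''$. On each cell, $H$ differs by a constant from some $F_d$ with $d>0$. The images of the cell boundaries are therefore null, and we can take $q$ near $0$ outside them. By additivity, the degree on some cell is negative.

Call $d>0$ *reversing* if $\deg(F_d,U,q)<0$ for some open set $U\subseteq D$ and some $q\notin F_d(\partial U)$. We have shown that a reversing vector exists.

*Step 3: every $d>0$ is reversing.* It suffices to show that one coordinate of a reversing vector $d$, say $d_1$, can be replaced by any $\tilde d_1>0$. Let $U$ and $q$ be as in the definition. Denote by $\Phi$ the last $n-1$ components of $F_d$, and put

$$\ell_t(x)=G_1(x)+tx_1,\qquad C_r=\{x\in\overline U\mid\Phi(x)=r\}.$$

For compact sets $B\subseteq\overline U$ and $A\subset R^{n-1}$, the function

$$t\mapsto V_{B\cap\Phi^{-1}(A)}(t,d_2,\dots,d_n)=\int_A\lambda(\ell_t(B\cap C_r))\,dr$$

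is affine. Since $A$ is arbitrary, for almost every $r$ the integrand is affine on the positive rationals. We can require this simultaneously for all sets $B$ which are intersections of $\overline U$ with finite unions of closed dyadic cubes. Call such $r$ *regular*. (If $n=1$, there is just the one slice $\overline U$.)

Let $r$ be regular. By taking decreasing intersections, we see that $\lambda(\ell_t(Y))$ is affine in rational $t>0$ for every compact $Y\subseteq C_r$. If $Y$ is also connected, this measure is the sum of the two convex functions $\max_Y\ell_t$ and $-\min_Y\ell_t$. Therefore

$$\max_Y\ell_t\ \text{ and }\ \min_Y\ell_t\ \text{ are affine in } t>0\ \text{ for every continuum } Y\subseteq C_r. \tag{8}$$

The degree is locally constant in $q$. By (7), we may thus suppose that $q=(q_1,r)$ with $r$ regular, and that $q$ has exactly one $F_d$-preimage $z$ in $\overline U$. Note that $z\in U$. Let $Y$ be the component of $C_r$ containing $z$, and let $Y^+$ and $Y^-$ be its parts where $\ell_{d_1}\ge q_1$ and $\ell_{d_1}\le q_1$. These closed sets have a connected union and meet only at $z$, so both are connected.

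By (8), the function $\ell_t(z)-\min_{Y^+}\ell_t$ is affine. It is nonnegative for $t>0$ and vanishes at $d_1$, hence it vanishes identically. For $y\in Y^+\setminus\{z\}$, the affine function $\ell_t(y)-\ell_t(z)$ is then nonnegative for $t>0$ and positive at $d_1$, hence positive for all $t>0$. The set $Y^-$ is treated in the same way. Thus

$$\ell_t(y)\ne\ell_t(z)\qquad\forall y\in Y\setminus\{z\},\ \forall t>0 .$$

It follows that $Y$ does not meet the compact set

$$Z=\{y\in C_r\cap\partial U\mid \ell_t(y)=\ell_t(z)\text{ for some } t\in\mathrm{conv}\{d_1,\tilde d_1\}\}.$$

Since $Y$ is a component of the compact set $C_r$, there is a relatively open and closed set $C'\subseteq C_r$ which contains $Y$ and misses $Z$. Choose an open set $O\supseteq C'$ with $\overline O\cap C_r=C'$, and put $\tilde U=U\cap O$. Then $\partial\tilde U\cap C_r\subseteq\partial U\cap C'$. So the homotopy

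$$y\mapsto(\ell_t(y)-\ell_t(z),\ \Phi(y)-r),\qquad t\in\mathrm{conv}\{d_1,\tilde d_1\},$$

has no zeros on $\partial\tilde U$. By excision, its degree on $\tilde U$ at $t=d_1$ equals $\deg(F_d,U,q)<0$. Hence $(\tilde d_1,d_2,\dots,d_n)$ is reversing.

*Step 4: a contradiction.* Take $d=(\tau,\dots,\tau)$ with $\tau\,\mathrm{dist}(D,\partial D_0)>2\max_{D_0}\|G\|$. By Step 3 and (7), there are an open set $U\subseteq D$ and a point $q$ such that $\deg(F_d,U,q)<0$ and $q$ has exactly one preimage $z$ in $D_0$. Then $z\in U$, and excision gives $\deg(F_d,\mathrm{int}\,D_0,q)<0$. But the linear homotopy between $F_d(y)-q$ and $\tau(y-z)$ has no zeros on $\partial D_0$, so this degree equals $1$. □

Sufficiency does not extend to multi-valued mappings. For $m=n=2$, the mapping $G(x)=\{0\}\times\partial|x_1|$ satisfies $\lambda((G+E)(B))=\lambda(B)\det E$, but it violates the $P_0(M)$ property on the line $x_1=0$.

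## 5 Convergence Properties

We return to problems (1) and (2) under (A1) and (A2). Let $N_X(x)$ be the normal cone of $X$ at $x$, and put

$$\Gamma=\{(x,g)\mid x\in X,\ g\in G(x)+N_X(x)\}.$$

This set is closed, since $G$ is locally bounded and both $G$ and $N_X$ have closed graphs. It is a $P_0(M)$-set, since $N_X$ is the product of the monotone mappings $N_{X_s}$. Problem (1) reads $(x,q)\in\Gamma$, and problem (2) reads $(x,q-\varepsilon x)\in\Gamma$.

**Lemma 3.** *Under (A1) and (A2), $\pi_\varepsilon:\Gamma\to R^n$ is a homeomorphism for each $\varepsilon>0$.*

*Proof.* It is a continuous bijection by Proposition 1. As $\Gamma$ is closed, it suffices to show that a sequence $(x^k,g^k)\in\Gamma$ is bounded whenever the vectors $q^k=g^k+\varepsilon x^k$ are bounded.

Otherwise, along a subsequence, $\|x^k_{(s)}\|\to\infty$ for $s$ in a nonempty set $M'\subseteq M$, while the other blocks are bounded. Fix $a\in X$, and obtain $y^k\in X$ from $x^k$ by replacing the blocks $s\in M'$ with $a_{(s)}$. The points $y^k$ are bounded, and so are any $h^k\in G(y^k)$. Comparing $(x^k,g^k)$ with $(y^k,h^k)$, we find for each large $k$ an index $s\in M'$ with

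$$\langle q^k_{(s)}-\varepsilon x^k_{(s)}-h^k_{(s)},\ x^k_{(s)}-a_{(s)}\rangle\ge0 .$$

However, the left-hand side tends to $-\infty$ for every $s\in M'$. □

**Theorem 3.** *Suppose that (A1) and (A2) hold. Then, for almost every $q\in R^n$, one of the following alternatives holds:*

*(i) MVI (1) has a unique solution $x^0(q)$, it remains solvable for all loads near $q$, and $x^\varepsilon(q)\to x^0(q)$ as $\varepsilon\to0$;*

*(ii) MVI (1) has no solution, and $\|x^\varepsilon(q)\|\to\infty$ as $\varepsilon\to0$.*

*Proof.* By Corollary 1 applied to $G+N_X$, problem (1) has at most one solution for almost every $q$. If it has none, then (ii) holds because $\Gamma$ is closed.

Suppose that it has exactly one solution $x^0$. We adapt the weak univalence argument of [5, 15]. Put $z^0=(x^0,q)$, fix $\delta>0$, and let

$$W=\{z\in\Gamma\mid\|z-z^0\|<\delta\},\qquad \Sigma=\{z\in\Gamma\mid\|z-z^0\|=\delta\}.$$

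By uniqueness and compactness, $\|\pi_0(z)-q\|\ge3\eta$ on $\Sigma$ for some $\eta>0$. For all small $\varepsilon>0$ we have $\|\pi_\varepsilon-\pi_0\|<\eta$ on the compact set $W\cup\Sigma$. Then the open ball $O$ with center $q$ and radius $2\eta$ contains $\pi_\varepsilon(z^0)$ and misses $\pi_\varepsilon(\Sigma)$.

The nonempty set $O\cap\pi_\varepsilon(W)$ is open by Lemma 3. It is also closed in $O$, since it equals $O\cap\pi_\varepsilon(W\cup\Sigma)$. Hence it coincides with $O$, and

$$\|x^\varepsilon(q')-x^0\|<\delta\qquad\text{for all } q'\in O\text{ and all small }\varepsilon>0 .$$

Passing to limit points shows that (1) is solvable for every load in $O$. Taking $q'=q$ gives the convergence, since $\delta$ is arbitrary. □

The exceptional set can be much more irregular than in the monotone case, where the loads with several solutions form a countably $(n-1)$-rectifiable set [13]. Take $m=n=2$, $X=R\times[0,1]$ and $G(x)=(x_1,f(x_1))$, where $f$ is any continuous function. Then (1) has several solutions exactly on the graph $q_2=f(q_1)$.

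Nor is there any general rate of convergence in (i).

**Example 1.** Let $\omega$ be a nondecreasing function with $\omega(\varepsilon)\ge\varepsilon$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Put $\psi(u)=\sum_{j\ge1}8^{-j}\cos(b_ju)$, where the numbers $b_j>0$ grow so fast that

$$\omega(e^{2\pi/b_j}-1)\le\frac{8^{-j}}{j},\qquad \frac{2\pi}{b_j}\sum_{l<j}8^{-l}b_l\le\frac{8^{-j}}4 .$$

For any $u$ and $j$, some shift $\delta\in(0,2\pi/b_j]$ changes the $j$-th cosine by at least $1$. For this shift,

$$|\psi(u-\delta)-\psi(u)|\ge8^{-j}\left(1-\tfrac14-\tfrac27\right)>\tfrac13\,8^{-j}.$$

Let $m=n=2$, $X=R^2$ and $G(x)=(x_1,\,x_2-f(x_1))$, where $f(t)=t\,\psi(\ln|t|)$ and $f(0)=0$. Then (A1) and (A2) hold, and (1) has a unique solution for every load. If $q_1\ne0$, $u=\ln|q_1|$ and $\varepsilon=e^\delta-1$, then

$$x_2^\varepsilon(q)-x_2^0(q)=q_1\big(\psi(u-\delta)-\psi(u)\big)+O(\varepsilon).$$

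Therefore $\limsup_{\varepsilon\to0}\|x^\varepsilon(q)-x^0(q)\|/\omega(\varepsilon)=\infty$ whenever $q_1\neq0$.

## 6 Application to Problems with Random Data

Let the load be a random vector with a Borel density $\rho$, and suppose that (1) is solvable almost surely. This is automatic if $X$ is bounded. By Theorem 3, $x^0(q)$ is defined almost surely. We measure the regularization error by the total variation distance

$$\mathrm{TV}(\varepsilon)=\sup_B\big|\mathbf P\{x^\varepsilon(q)\in B\}-\mathbf P\{x^0(q)\in B\}\big|,$$

where $B$ runs over the Borel subsets of $R^n$. In contrast with Example 1, this error has a bound which involves no modulus of continuity of $G$.

**Theorem 4.** *Suppose that (A1) and (A2) hold, that the load has a density $\rho$, and that MVI (1) is solvable almost surely. Then:*

*(i) for each $\varepsilon>0$,*

$$\mathrm{TV}(\varepsilon)\le\int_{\{\rho>0\}}\max\{0,\ \rho(q)-\rho(q+\varepsilon x^0(q))\}\,dq;$$

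*(ii) $\mathrm{TV}(\varepsilon)\to0$ as $\varepsilon\to0$;*

*(iii) if $\rho$ is positive and $\ln\rho$ is Lipschitz on $R^n$ with constant $L$, then*

$$\mathrm{TV}(\varepsilon)\le\mathbf E\big(1-e^{-L\varepsilon\|x^0(q)\|}\big)\le L\varepsilon\,\mathbf E\|x^0(q)\|. \tag{9}$$

*Proof.* Let $Q^*$ be the set of loads for which (1) has exactly one solution. It is a difference of two $\sigma$-compact sets. The mapping $x^0$ is Borel on $Q^*$, being the pointwise limit of the continuous mappings $x^\varepsilon$.

For $\varepsilon\ge0$, let $\mu_\varepsilon$ be the image of $\lambda$ under the mapping

$$q\mapsto(x^\varepsilon(q),\,q-\varepsilon x^\varepsilon(q))\in\Gamma,$$

where $\lambda$ is restricted to $Q^*$ if $\varepsilon=0$. For every compact $S\subseteq\Gamma$ we have $\mu_\varepsilon(S)=\lambda(\pi_\varepsilon(S))$; in the case $\varepsilon=0$ this uses Corollary 1(ii). So these are Radon measures, and Theorem 1 gives $\mu_\varepsilon\ge\mu_0$. Hence

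$$\mathbf P\{x^\varepsilon(q)\in B\}=\int_{\{(x,g)\in\Gamma\,\mid\, x\in B\}}\rho(g+\varepsilon x)\,d\mu_\varepsilon\ \ge\int_{\{q\in Q^*\mid\, x^0(q)\in B\}}\rho(q+\varepsilon x^0(q))\,dq .$$

Thus $\mathbf P\{x^0(q)\in B\}-\mathbf P\{x^\varepsilon(q)\in B\}$ does not exceed the integral in (i). Applying this also to the complement of $B$ proves (i).

Assertion (iii) follows from (i) and the inequality $\rho(q+\varepsilon x)\ge\rho(q)e^{-L\varepsilon\|x\|}$.

For (ii), let $O$ be the interior of the set of solvable loads. By Theorem 3, $\rho$ vanishes almost everywhere outside $O$. It can therefore be approximated in $L^1$ by continuous densities $\tilde\rho$ with compact supports in $O$. For each such density, (ii) follows from (i) by dominated convergence. Replacing $\rho$ with $\tilde\rho$ changes $\mathrm{TV}(\varepsilon)$ by at most $\|\rho-\tilde\rho\|_{L^1}$, uniformly in $\varepsilon$. □

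Estimate (9) is sharp. Take $n=1$, $X=[-1,1]$, $G=0$ and $\rho(q)=\frac L2e^{-L|q|}$. Then $|x^0(q)|=1$ almost surely, whereas $|x^\varepsilon(q)|<1$ exactly when $|q|<\varepsilon$. This event has probability $1-e^{-L\varepsilon}$, so the first inequality in (9) is an equality for every $\varepsilon$.

As an illustration, consider the multi-product oligopoly of [2, Section 5], with data for which (A1) and (A2) hold. A load $q$ corresponds to replacing the cost function $f_i(x_i)$ of each firm with $f_i(x_i)-q_ix_i$. By Theorem 3, for almost every such shift of marginal costs the associated MVI has at most one solution, and the regularization method converges to it whenever it exists.

Suppose in addition that the vector $\beta$ of capacities is finite and that the shifts are random with an $L$-Lipschitz log-density. Then $\|x^0(q)\|\le\|\beta\|$, and (9) shows that regularization changes the probability of any event determined by the supplies by at most $L\|\beta\|\varepsilon$. This includes the events that a given firm supplies nothing or operates exactly at capacity, whose probabilities are not controlled by convergence of the trajectories alone.
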